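\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{The Burn-in of Structured Linear Bandits:\\ Gordon's Threshold under Passive and Active Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some algorithms for structured linear bandits estimate the unknown parameter from random perturbations of adaptively chosen points. Their analysis starts once the design has a positive restricted eigenvalue on a set of Gaussian width $w$. For standard Gaussian rows, Gordon's theorem says that $w^2$ rounds suffice. We study the worst-case threshold, including its leading constant, when each row is shifted by a vector of length at most $\rho$. For shifts fixed in advance we determine it exactly: it is $w^2+\rho^2/4$ if $\rho\le 2w$, and $w\rho$ otherwise. For shifts that depend on earlier rows we give explicit upper and lower bounds within a factor $28/27$ of each other for all $\rho$. Adaptivity strictly raises the threshold, by at least one third when $\rho=\sqrt2\,w$. For the uniform sampling used by Johnson, Sivakumar and Banerjee, the worst-case burn-in on nearly round decision sets in $\R^p$ has order $w\sqrt p$, and so cannot be reduced to $w^2$.
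\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner chooses actions $x_1,x_2,\dots$ from a set $\mathcal X\subset\R^p$ and observes noisy values of $\ip{x_t}{\theta^*}$. Johnson, Sivakumar and Banerjee~\cite{jsb} proposed to exploit structure in $\theta^*$, such as sparsity or low rank, through norm regularized regression. This requires a restricted eigenvalue (RE) condition on a set $A$ of possible error directions. To obtain it, their algorithm first samples uniformly from $\mathcal X$ and later samples at random near an optimistically chosen point. We call the number of rounds before the RE condition holds the \emph{burn-in}.

Theorem~5 of~\cite{jsb} bounds the burn-in by $c'w^2(A)$ up to a logarithm, where $w(A)$ is the Gaussian width. This suggests that active sampling is as good as i.i.d.\ Gaussian sampling. In their proof, however, $c'$ grows like $K^2/\sigma^4$, where $K$ is the sub-Gaussian norm of an action and $\sigma^2$ is the smallest eigenvalue of its covariance. In the unit ball $\sigma^2\le1/p$, so the bound is at least of order $w^2(A)p$. We ask how far it can be improved, and how much of the cost is due to adaptivity.

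\textbf{Overview of Results.} Consider rows $x_t=\mu_t+g_t$, where $g_t$ is standard Gaussian and $\|\mu_t\|_2\le\rho$. Take the worst case over all sets of width at most $w$, and let $w\to\infty$. If the centers $\mu_t$ are fixed in advance, the burn-in is $(1+o(1))N_0$, where
\begin{equation}\label{eq:N0}
N_0(w,\rho)=\begin{cases}w^2+\rho^2/4,&\rho\le2w,\\ w\rho,&\rho\ge 2w.\end{cases}
\end{equation}
If the centers may depend on the past, it lies between $(1-o(1))N_-$ and $(1+o(1))N_+$, where
\begin{equation}\label{eq:Npm}
N_-(w,\rho)=\frac{w^2+w\sqrt{w^2+4\rho^2}}2,\qquad
N_+(w,\rho)=\int_0^w\Big(y+\sqrt{y^2+\rho^2}\Big)\,dy .
\end{equation}
For $\rho>0$ these satisfy $N_0<N_-\le N_+\le\frac{28}{27}N_-$.

The strict inequality shows that the adaptive problem cannot be reduced to the fixed one without loss. Our main tool is a new inequality for a single row. Informally, intersecting a set of width $y$ with the hyperplane $x_t^\perp$ lowers its width by at least $1/(y+\sqrt{y^2+\rho^2})$ on average, whatever the set and the center. We also treat the uniform sampling of~\cite{jsb} directly, up to constants.

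\subsection{Previous Works}

The case $\rho=0$ is Gordon's escape theorem~\cite{gordon}. It was applied to general norms in~\cite{crpw} and is sharp for convex cones~\cite{almt}. The conic kinematic formula behind~\cite{almt} says, roughly, that a uniformly random hyperplane removes one unit of statistical dimension. Our single-row inequality is a counterpart for non-uniform hyperplanes and arbitrary sets. Its proof uses a Gaussian rotation in the manner of Maurey and Pisier~\cite{pisier}. For fixed centers we use Gordon's comparison inequality, and we reverse it by duality as in~\cite{stojnic,toh}.

Banerjee et al.~\cite{bgsw} bound quadratic forms in conditionally centered dependent variables. Adaptive centers with Gaussian perturbations form the smoothed bandit model of~\cite{kannan}, where $\|\mu_t\|_2\le1$ and the perturbation has variance $\sigma^2$. For a single structured parameter in that model, Sivakumar, Wu and Banerjee~\cite{swb} state a burn-in of order $w^2$ up to logarithms, with no dependence on $\sigma$. Our lower bounds show that for the perturbed rows themselves, before any selection among arms, such a dependence is unavoidable.

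Aigner-Horev, Hefetz and Trushkin~\cite{aht} give sufficient conditions for a fixed matrix plus independent noise to have the $L_1$ robust null space property. They allow heavy-tailed noise. Their sample size has unspecified constants and is quadratic in their measure of the shift. Recent examples~\cite{fu,zhao} show that a small-ball condition alone does not give the $w^2$ law. To our knowledge, neither the curve~\eqref{eq:N0} nor a separation between fixed and adaptive centers has appeared in this literature.

Our two arguments for uniform sampling adapt known ideas. The lower bound uses a design with two variance levels, as Pathak and Ma~\cite{pm} do for the Lasso. The upper bound combines Gaussian smoothing of the test vector~\cite{oliveira} with the envelope density from universal coding, whose relation to Gaussian width is studied in~\cite{mourtada}.

Section~\ref{sec:bg} recalls the RE condition and Section~\ref{sec:set} defines the model. Section~\ref{sec:res} gives the results and examples, Section~\ref{sec:an} outlines the analysis, and Section~\ref{sec:con} concludes. Detailed proofs are in the appendix.

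\section{Background: Restricted Eigenvalues}\label{sec:bg}

Let $R$ be a norm and let $X_n$ be the matrix with rows $x_1,\dots,x_n$. For a large enough regularization parameter $\lambda_n$, the error of $R$-regularized least squares lies in
\[
E_r=\{u: R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\}.
\]
The \emph{error cap} is the intersection of the closed cone generated by $E_r$ with the sphere $S^{p-1}$. For any non-empty compact $A\subset S^{p-1}$, define
\[
\kappa_n(A)=\min_{u\in A}\frac1n\|X_nu\|_2^2,\qquad
w(A)=\E\max_{u\in A}\ip hu,\quad h\sim N(0,I_p).
\]
When $A$ is the error cap, the estimation error is $O(\psi\lambda_n/\kappa_n(A))$, where $\psi=\max_{u\in A}R(u)$~\cite{bcfs}. The confidence radius in~\cite{jsb} is also proportional to $1/\kappa_n(A)$. Both bounds are void while $\kappa_n(A)=0$, that is, while $\ker X_n$ meets $A$.

\section{Active Sampling: Problem and Definitions}\label{sec:set}

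Except in the results on uniform sampling, we work in the following model.

\begin{asmp}\label{as:1}
There is a filtration $(\mathcal F_t)$ such that $x_t=\mu_t+g_t$. The center $\mu_t$ is $\mathcal F_{t-1}$-measurable and $\|\mu_t\|_2\le\rho$. The vector $g_t\sim N(0,I_p)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
\end{asmp}

\begin{defn}
Any such sequence is an \emph{active design}. It is a \emph{passive design} if the centers are deterministic.
\end{defn}

The filtration may include the observed losses and the learner's own randomness. After rescaling, centers in the unit ball with perturbations of variance $\sigma^2$ correspond to $\rho=1/\sigma$. For comparison, the ball of radius $\|\mu_t\|_2/2$ around $\mu_t$ used in~\cite{jsb} has shift-to-deviation ratio $2\sqrt{p+2}$.

Below, $A$ is a non-empty compact subset of a sphere, $\|\cdot\|$ is the Euclidean norm, and $\xi$ is a standard normal variable. The symbols $c_0,C$ denote positive absolute constants whose values may change.

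\section{Burn-in Thresholds for Structured Bandits}\label{sec:res}

In the next two theorems $\epsilon\in(0,1)$ is fixed and $w\to\infty$. The $o(1)$ terms are uniform in all other parameters, including $\rho$ and $p$.

\begin{theo}[Passive Threshold]\label{th:pas}
\emph{(a)} Suppose $n\ge(1+\epsilon)N_0(w,\rho)$. For every passive design and every $A$ with $w(A)\le w$, we have $\kappa_n(A)\ge c_0\epsilon^4$ with probability $1-o(1)$.

\emph{(b)} In a suitable dimension there are a passive design and an error cap $A$ with $w(A)\le w$ such that, with probability $1-o(1)$, $\kappa_n(A)=0$ for all $n\le(1-\epsilon)N_0(w,\rho)$.
\end{theo}

\begin{theo}[Active Threshold]\label{th:act}
\emph{(a)} For every active design and every $A$ with $w(A)\le w$, with probability $1-o(1)$ we have $\kappa_n(A)\ge c_0\epsilon^4$ simultaneously for all $n\ge(1+\epsilon)N_+(w,\rho)$.

\emph{(b)} In a suitable dimension there are an active design and an error cap $A$ with $w(A)\le w$ such that, with probability $1-o(1)$, $\kappa_n(A)=0$ for all $n\le(1-\epsilon)N_-(w,\rho)$.
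\end{theo}

Appendix~\ref{ap:bg} verifies that for $w,\rho>0$,
\begin{equation}\label{eq:compare}
N_0<N_-\le\tfrac43N_0,\qquad N_-\le N_+\le\tfrac{28}{27}N_- .
\end{equation}
Some rounded values are:
\[
\begin{array}{c|ccccc}
\rho/w&0&1&\sqrt2&4&10\\\hline
N_0/w^2&1&1.25&1.5&4&10\\
N_-/w^2&1&1.618&2&4.531&10.512\\
N_+/w^2&1&1.648&2.025&4.541&10.517
\end{array}
\]
Thus the largest factor by which adaptivity raises the worst-case burn-in lies between $4/3$ and $112/81<1.39$. Both thresholds are $(1+o(1))w^2$ when $\rho=o(w)$, and both are $(1+o(1))w\rho$ when $w=o(\rho)$.

The last regime is the one relevant to~\cite{jsb}. The next theorem covers their sampling scheme, in which every action is uniform on a convex subset of $\mathcal X$.

\begin{theo}[Uniform Sampling]\label{th:unif}
\emph{(a)} Suppose that, given the past, each $x_t$ is uniform on a convex body in the unit ball and has covariance at least $\sigma^2I$. Then for every $A$ and $n$,
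\[
\Prob\big(\kappa_n(A)\le(\sigma/28)^2\big)\le4\exp\big(28\,w(A)/\sigma-n\big).
\]
\emph{(b)} Let $A$ be the error cap of a unit vector $\theta^*$. Let $V\perp\theta^*$ be a subspace with $4n\le\dim V\le p/2$ on which $R(v)\le\Lambda\|v\|$, and suppose $23\Lambda\sqrt{n/p}\le R(\theta^*)$. If the actions are i.i.d.\ uniform on
\[
\mathcal X_V=\{x:\|P_Vx\|\le2^{-1/2},\ \|P_{V^\perp}x\|\le2^{-1/2}\},
\]
where $P$ denotes orthogonal projection, then $\kappa_n(A)=0$ with probability $1-O(1/n)$.
\end{theo}

\subsection{Examples}

The set $\mathcal X_V$ lies between the balls of radii $2^{-1/2}$ and $1$, so it satisfies the assumptions of~\cite{jsb}. Its covariance is at least $I/(2p+4)$, so part~(a) gives a burn-in of $O(w(A)\sqrt p)$. The width bounds below follow from $A\subset\psi\{u:R(u)\le1\}$ and the values in~\cite[Section~4.1]{jsb}.

\begin{exm}[Sparse and Group Sparse]
Take the group norm with $K$ groups of size $m$. Let $\theta^*$ have $s\le K/2$ active groups of equal norm, so $R(\theta^*)=\sqrt s$. Let $V$ consist of $j=\lfloor\sqrt{sK}/12\rfloor$ inactive groups. Part~(b) applies with $\Lambda=\sqrt j$ and $n=\lfloor jm/4\rfloor$. For large $sK$ the burn-in is therefore $\Omega(m\sqrt{sK})$, although $w^2(A)=O(s(m+\log K))$. This matches part~(a) when $m\ge\log K$. For the $L_1$ norm, where $m=1$, the burn-in lies between the orders $\sqrt{sp}$ and $\sqrt{sp\log p}$.
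\end{exm}

\begin{exm}[Low-Rank]
Take the nuclear norm on $d\times d$ matrices. Let $\Theta^*$ be diagonal with $r\le d/2$ nonzero entries, each equal to $r^{-1/2}$. Let $V$ consist of the matrices supported on $j=\lfloor\sqrt{rd}/12\rfloor$ fixed zero rows of $\Theta^*$. Part~(b) applies with $\Lambda=\sqrt j$ and $n=\lfloor jd/4\rfloor$. For large $d$ the burn-in is $\Theta(r^{1/2}d^{3/2})$, although $w^2(A)=O(rd)$.
\end{exm}

Hence the constant $c'$ in~\cite[Theorem~5]{jsb} cannot be absolute for any of the three structures considered there.

\section{Overview of the Analysis}\label{sec:an}

For active designs we follow the set of directions that remain in the kernel as the rows arrive. Write $H_A(z)=\max_{u\in A}\ip zu$, and put
\[
\bar\rho=\sqrt{\rho^2+7},\qquad v(y)=y+\sqrt{y^2+\bar\rho^2}.
\]

\begin{theo}\label{th:step}
Let $A=-A$ and $\|\mu\|\le\rho$. Let $g,h$ be independent standard Gaussian vectors, and let $A'=A\cap(\mu+g)^\perp$. Let $\phi:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and $C^1$, with $\E\phi(H_A(h))<\infty$. Then
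\[
\E\big[\phi(H_{A'}(h))\mathbf 1\{A'\ne\emptyset\}\big]\le
\E\left[\phi(H_A(h))-\frac{\phi'(H_A(h))}{v(H_A(h))}\right].
\]
\end{theo}

The function $N_+(\cdot,\bar\rho)$ is an antiderivative of $v$, so it serves as a potential that drops by one unit per row. Exponentiating it gives a non-asymptotic escape theorem.

\begin{theo}\label{th:aker}
Let $\epsilon\in(0,1)$, $w(A)\le w$ and $N_+(w,\bar\rho)\le(1-\epsilon)n$. Every active design satisfies $\Prob(\kappa_n(A)=0)\le2\exp(-\epsilon^2n/32)$.
\end{theo}

For passive designs, Gordon's comparison inequality and a rotation of its two auxiliary Gaussian vectors give a smaller threshold.

\begin{theo}\label{th:pker}
Let $\epsilon\in(0,1)$, $w(A)\le w$ and $N_0(w,\rho)\le(1-\epsilon)n$. Every passive design satisfies $\Prob(\kappa_n(A)=0)\le C\exp(-c_0\epsilon^2w)$.
\end{theo}

To pass from positivity to a quantitative RE bound, we add coordinates that can absorb a small residual.

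\begin{lemm}\label{le:slack}
Let $n\ge3$ and $a,b>0$. Given $A$ and a design, there are a set $\widetilde A$ with $w(\widetilde A)\le w(A)+1+a$ and a design $\widetilde X_n$ with centers of length at most $\rho+b$ such that
\[
\Prob\Big(\kappa_n(A)\le\frac{a^2b^2}{160n^2}\Big)\le2\,\Prob\big(\ker\widetilde X_n\cap\widetilde A\ne\emptyset\big).
\]
The new design is passive if the original one is.
\end{lemm}

\begin{proof}[Proof of Theorems~\ref{th:pas}(a) and~\ref{th:act}(a)]
Let $N$ be $N_0$ or $N_+$. Both satisfy
\[
\tfrac12(w^2+w\rho)\le N\le w^2+w\rho,\qquad
0\le\partial_wN\le2w+\rho,\qquad0\le\partial_\rho N\le w .
\]
Fix $n$ and increase $w$ until $n=(1+\epsilon)N(w,\rho)$. Apply Lemma~\ref{le:slack} with $a=\delta w$ and $b=\delta(w+\rho)$, where $\delta$ is a small constant multiple of $\epsilon$. Once $\delta w\ge3$, the displayed bounds give
\[
N(w+1+a,\ \rho+b+\sqrt7)\le(1+C\delta)N(w,\rho)\le(1-\epsilon/4)n.
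\]
Also $ab\ge\delta^2n/2$. Hence $\Prob(\kappa_n(A)\le\delta^4/640)$ is at most $C\exp(-c_0\epsilon^2w)$ in the passive case, by Theorem~\ref{th:pker}. In the active case it is at most $4\exp(-\epsilon^2n/512)$, by Theorem~\ref{th:aker}. These last bounds sum to $o(1)$ over the stated range of $n$.
\end{proof}

The passive lower bound uses mutually orthogonal centers. The active lower bound takes each center orthogonal to the earlier \emph{realized} rows, perturbations included.

\section{Conclusions}\label{sec:con}

We determined the worst-case RE threshold for Gaussian rows with fixed bounded shifts, and we located the adaptive threshold within a factor $28/27$. The bounds are precise enough to show that adaptivity has a cost, and that this cost is a factor below $1.39$. The polynomial increase from $w^2$ to $w\sqrt p$ in the setting of~\cite{jsb} occurs already without adaptivity.

The exact active threshold remains open when $\rho/w$ is bounded away from zero and infinity. Our lower bounds concern the RE condition on which the analysis of~\cite{jsb} rests. They are not regret lower bounds for arbitrary bandit algorithms.

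\appendix
\section*{Appendix}

\section{Definitions and Background}\label{ap:bg}

We use the following published facts.
\begin{itemize}
\item[(F1)] If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$ and $\E e^{\lambda(F-\E F)}\le e^{\lambda^2/2}$ for all $\lambda$. Each tail at distance $s$ from the mean has probability at most $e^{-s^2/2}$~\cite{blm}. If $F$ is also convex, then $\Prob(F>\E F+s)\le\Prob(\xi>s)$ for $s\ge0$. This follows from Gaussian isoperimetry, since the median of $F$ is at most its mean~\cite{kwapien}.
\item[(F2)] For a standard Gaussian $n\times k$ matrix with $n\le k$, the extreme singular values satisfy $s_1\le\sqrt k+\sqrt n+s$ and $s_n\ge\sqrt k-\sqrt n-s$, each with probability at least $1-e^{-s^2/2}$~\cite[Theorem~II.13]{ds}.
\item[(F3)] Let $U,Y$ be compact, let $\Psi$ be continuous, and let $G,g,h$ have independent standard normal entries. Then~\cite{gordon,toh}
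\begin{multline*}
\Prob\Big(\min_{u\in U}\max_{y\in Y}\{\ip y{Gu}+\Psi(u,y)\}\le0\Big)\\
\le2\,\Prob\Big(\min_{u\in U}\max_{y\in Y}\{\|u\|\ip gy+\|y\|\ip hu+\Psi(u,y)\}\le0\Big).
\end{multline*}
\item[(F4)] If independent centered variables $Z_i$ have sub-exponential norms at most $a_i$, then $\Prob(|\sum Z_i|\ge s)\le2\exp(-c_0\min\{s^2/\sum a_i^2,\ s/\max a_i\})$~\cite[Theorem~2.8.1]{versh}.
\item[(F5)] A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$~\cite[Lemma~5.5]{lv}.
\end{itemize}

\paragraph{Scaling.} Each $N\in\{N_0,N_-,N_+\}$ is homogeneous of degree two and nondecreasing in $\rho$, and $N/w$ is nondecreasing in $w$. Therefore
\begin{equation}\label{eq:scale}
\lambda^2N(w,\rho)\le N(\lambda w,\rho)\le\lambda N(w,\rho),\qquad0\le\lambda\le1.
\end{equation}

\paragraph{Proof of~\eqref{eq:compare}.} By homogeneity take $\rho=1$. For $w\le1/2$, we have $N_-/N_0=(w+\sqrt{w^2+4})/2\in(1,4/3)$. For $w\ge1/2$, we have $N_--w^2=2w/(w+\sqrt{w^2+4})>1/4$, and $N_-\le\frac43N_0$ is equivalent to $(2w^2-1)^2\ge0$.

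Next, $\partial_wN_+=w+a$ and $\partial_wN_-=w+b$, where $a=\sqrt{w^2+1}$ and $b=(w^2+2)/\sqrt{w^2+4}$. Here $a^2-b^2=w^2/(w^2+4)$. Writing $w=y^{-1/2}-y^{1/2}$ with $0<y\le1$ gives
\[
0\le\frac{a-b}{w+b}\le\frac{a^2-b^2}{2b(w+b)}=\frac{y(1-y)^2}{4(1+y^2)}\le\frac1{27}.
\]
Integrating in $w$ proves $N_-\le N_+\le\frac{28}{27}N_-$.

\section{The Effect of a Single Row}

We first prove a scalar inequality. Let $L(y)=\E(\xi-y)_+$.

\begin{lemm}\label{le:scalar}
For $H\ge0$ and $m,\beta\in\R$, with $c=\sqrt{1-s^2}$,
\[
J(H,m,\beta):=\int_{-1}^1e^{\beta s-\rho^2s^2/2}\,L\Big(\frac{H|s|}c+mc\sgn s\Big)\frac{ds}{c^2}\ \ge\ \frac1{v(H)} .
\]
\end{lemm}

\begin{proof}
Replacing $(s,m,\beta)$ by their negatives, assume $m\ge0$. Put $S=\sqrt{H^2+\bar\rho^2}$ and $v=H+S$. For $t\in\R$ define
\[
y=H|t|+m\sgn t,\qquad\omega(t)=e^{mvt-\bar\rho^2t^2/2}L(y).
\]

\emph{Step 1: two identities.} We claim that
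\begin{equation}\label{eq:ident}
\int t\,\omega(t)\,dt=0,\qquad\int\omega(t)\,dt=\frac1v .
\end{equation}
With $\varphi$ the standard normal density, $L(y)=\int_{\{b:\,bt<0\}}|b|\varphi(b-Ht-m)\,db$. Set $a=St$ and $r=H/S$. Expanding the exponent gives $\omega(t)=\int_{\{b:\,ab<0\}}|b|\,k(a,b)\,db$, where
\[
k(a,b)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{a^2+b^2-2rab}2+m(a+b)-\frac{m^2}2\Big).
\]
The function $k$ is symmetric. On $\{ab<0\}$, swapping $a$ and $b$ changes the sign of $a|b|$. This proves the first identity.

For the second, use the symmetry and substitute $\zeta=a-b$, $\eta=a+b$:
\begin{align*}
\int\omega\,dt&=\frac1S\iint_{a>0>b}(a-b)\,k(a,b)\,da\,db\\
&=\frac1{2S\sqrt{2\pi}}\int_\R e^{-(1-r)\eta^2/4+m\eta-m^2/2}\int_{|\eta|}^\infty\zeta e^{-(1+r)\zeta^2/4}\,d\zeta\,d\eta\\
&=\frac1{S(1+r)}\int_\R\varphi(\eta-m)\,d\eta=\frac1v .
\end{align*}

\emph{Step 2: a pointwise comparison.} The map $t=s/c^2$ is an increasing bijection from $(-1,1)$ to $\R$. Under it, the argument of $L$ in $J$ is $cy$. Moreover,
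\[
\frac{ds}{c^2}=\frac{c^2}{1+s^2}\,dt\ge c^4\,dt,\qquad c^{-2}=1+c^2t^2\le e^{c^2t^2}.
\]
We claim that
\begin{equation}\label{eq:point}
c^4e^{mvs-\rho^2s^2/2}L(cy)\ge c^{-2}\omega(t).
\end{equation}

Suppose $t<0$. Then $t\le s<0$, and $L(cy)=c\,\E(\xi/c-y)_+\ge cL(y)$ by Jensen's inequality. So the left side is at least $c^5e^{7t^2/2}\omega(t)\ge c^{-2}\omega(t)$.

Suppose $t>0$, so that $y\ge0$. The function $e^{y^2/2}L(y)=\int_0^\infty qe^{-qy}\varphi(q)\,dq$ decreases in $y$. Hence $L(cy)\ge e^{s^2y^2/2}L(y)$. Also
\[
y^2+\bar\rho^2t^2=S^2t^2+m^2+2Hmt\ge2mvt.
\]
Since $s=t-s^2t$, this gives $mvs+s^2y^2/2\ge mvt-s^2\bar\rho^2t^2/2$. The left side of~\eqref{eq:point} is therefore at least
\[
c^4e^{(\bar\rho^2c^2-\rho^2c^4)t^2/2}\omega(t)\ge c^4e^{7c^2t^2/2}\omega(t)\ge c^{-2}\omega(t).
\]

\emph{Step 3: arbitrary $\beta$.} By~\eqref{eq:point}, the bound $e^q\ge1+q$, and~\eqref{eq:ident},
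\[
J\ge\int e^{(\beta-mv)s}c^{-2}\omega\,dt\ge\int c^{-2}\omega\,dt+(\beta-mv)\int t\,\omega\,dt\ge\frac1v .
\]
The last two integrals converge because $\omega$ has Gaussian decay and $c^{-2}\le1+t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Write $H=H_A$ and $x=\mu+g$. The function $f(\lambda)=\phi(H(h+\lambda x))$ is convex and nonnegative. Every $u\in A'$ satisfies $\ip hu=\ip{h+\lambda x}u$, so
\[
\phi(H_{A'}(h))\mathbf 1\{A'\ne\emptyset\}\le\inf f .
\]
By convexity,
\begin{equation}\label{eq:drop}
f(0)-\inf f=\int_\R\big(-\sgn(\lambda)f'(\lambda)\big)_+\,d\lambda .
\end{equation}

Write $\lambda=s/c$ with $c=\sqrt{1-s^2}$, so $d\lambda=ds/c^3$. For fixed $s$, put $z=ch+sx$ and $g'=cg-sh$. These vectors are independent, with $z\sim N(s\mu,I)$ and $g'\sim N(0,I)$, and
\[
x=sz+c^2\mu+cg'.
\]
Almost surely $H$ is differentiable at $z$, and its gradient is the unique maximizer $u(z)\in A$. Since $h+\lambda x=z/c$,
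\[
f'(\lambda)=\phi'(H(z)/c)\,\big[sH(z)+c^2\ip\mu{u(z)}+c\ip{g'}{u(z)}\big].
\]
Because $\|u(z)\|=1$, the variable $\ip{g'}{u(z)}$ is standard normal given $z$. Also $\phi'(H(z)/c)\ge\phi'(H(z))\ge0$. Finally, the density of $z$ relative to $N(0,I)$ is at least $\exp(s\ip\mu z-\rho^2s^2/2)$.

Taking expectations in~\eqref{eq:drop} and using Tonelli's theorem, we obtain
\[
\E[f(0)-\inf f]\ge\E_{z\sim N(0,I)}\Big[\phi'(H(z))\,J\big(H(z),\ip\mu{u(z)},\ip\mu z\big)\Big].
\]
Lemma~\ref{le:scalar} completes the proof.
\end{proof}

\section{Active Designs}

\begin{proof}[Proof of Theorem~\ref{th:aker}]
Let $\Phi=N_+(\cdot,\bar\rho)$, $\gamma=\epsilon/16$ and $\phi=e^{\gamma\Phi}$. Then $\phi$ is convex and $\phi'=\gamma v\phi$. Since $\Phi(y)\le y^2+\bar\rho y$, we have $\E\phi(\|h\|)<\infty$. Define
\[
A_0=A\cup(-A),\qquad A_t=A_{t-1}\cap x_t^\perp,\qquad Z_t=\mathbf 1\{A_t\ne\emptyset\}\,\E_h\phi(H_{A_t}(h)).
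\]
Theorem~\ref{th:step}, applied conditionally on $\mathcal F_{t-1}$, gives $\E[Z_t\mid\mathcal F_{t-1}]\le(1-\gamma)Z_{t-1}$.

If $A_n\ne\emptyset$, it contains an antipodal pair, so $Z_n\ge\E\phi(|\xi|)$. By (F1) applied to $A$ and $-A$, we have $\Prob(H_{A_0}(h)>w+s)\le\Prob(|\xi|>s)$ for $s\ge0$. Thus $Z_0\le\E\phi(w+|\xi|)$. Since $v$ is $2$-Lipschitz, $\Phi(w+s)\le\Phi(w)+\Phi(s)+2ws$. Therefore
\[
\Prob(A_n\ne\emptyset)\le e^{-\gamma n}\frac{\E\phi(w+|\xi|)}{\E\phi(|\xi|)}
\le e^{-\gamma(n-\Phi(w))}\int_0^\infty e^{2\gamma ws}\nu(s)\,ds,
\]
where $\nu$ is the probability density on $[0,\infty)$ proportional to $e^{\gamma\Phi(s)-s^2/2}$.

Let $\widetilde\nu$ be the probability density on $[0,\infty)$ proportional to $e^{\gamma\bar\rho s-s^2/4}$. The ratio $\widetilde\nu/\nu$ is nondecreasing, because $v(s)\le2s+\bar\rho$ and $\gamma\le1/4$. So $\widetilde\nu$ stochastically dominates $\nu$. It is the law $N(2\gamma\bar\rho,2)$ conditioned on an event of probability at least $1/2$. The last integral is thus at most
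\[
2e^{4\gamma^2(w^2+w\bar\rho)}\le2e^{8\gamma^2\Phi(w)}.
\]
Using $\Phi(w)\le(1-\epsilon)n$, we get $\Prob(A_n\ne\emptyset)\le2e^{-\gamma\epsilon n+8\gamma^2n}=2e^{-\epsilon^2n/32}$.
\end{proof}

Both lower bounds use the following observation.

\begin{lemm}\label{le:norm}
For any norm $\|\cdot\|_\diamond$, the set of unit vectors $(u_0,u')$ with $\|u'\|_\diamond\le u_0$ is an error cap.
\end{lemm}

\begin{proof}
Take $R(u)=|u_0|+3\|u'\|_\diamond$ and $\theta^*=(-1,0)$. Then $u\in E_r$ exactly when $3\|u'\|_\diamond\le2+|u_0|-2|u_0-1|$. The right side is negative for $u_0<0$, equals $3u_0$ on $[0,1]$, and is below $3u_0$ for $u_0>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:act}(b)]
The kernels are nested, so it suffices to treat $n=\lfloor(1-\epsilon)N_-(w,\rho)\rfloor$. The inverse of $N_-(\cdot,\rho)$ at $n$ is $n/\sqrt{n+\rho^2}$. By~\eqref{eq:scale}, this is at most $\sqrt{1-\epsilon}\,w$. Put $\alpha^2=(1+\epsilon)n/(n+\rho^2)$. Then $1+\alpha\sqrt n\le w$ for large $w$.

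Work in $\R\times\R^n$ and write $x_t=(g_{t,0},y_t)$. Let $\Pi_t$ project $\R^n$ onto the orthogonal complement of $y_1,\dots,y_{t-1}$. Choose $\mu_t=(0,\mu_t')$, where $\mu_t'$ has length $\rho$ and lies in the range of $\Pi_t$. Set $d_t=\|\Pi_ty_t\|$, which is positive almost surely. Define $b_0=0$ and
\[
b_t=b_{t-1}-\big(g_{t,0}+\ip{y_t}{b_{t-1}}\big)\frac{\Pi_ty_t}{d_t^2}.
\]
By induction, $b_t\in\operatorname{span}(y_1,\dots,y_t)$ and $(1,b_t)\in\ker X_t$. Since $\mu_t'\perp b_{t-1}$, the variables
\[
\xi_t=\frac{g_{t,0}+\ip{y_t}{b_{t-1}}}{\sqrt{1+\|b_{t-1}\|^2}}
\]
are i.i.d.\ standard normal. The increments of $b_t$ are orthogonal, so
\begin{equation}\label{eq:prod}
1+\|b_n\|^2=\prod_{t=1}^n(1+\xi_t^2/d_t^2).
\end{equation}

If $\alpha\ge1$, the whole sphere has width at most $w$. Take the cap of the cone $\|u'\|\le Bu_0$, with $B$ so large that $\Prob(\|b_n\|>B)\le1/n$.

If $\alpha<1$, take $A=\{u\in S^n:u_0>0,\ \|u'\|\le\alpha\}$. Its width is at most $1+\alpha\sqrt n\le w$. In this case $\rho^2>\epsilon n$. Given the past, $d_t$ is a $1$-Lipschitz function of $g_t$ with second moment $m_t=n-t+1+\rho^2$. By (F1), with probability at least $1-1/n$,
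\[
d_t\ge\sqrt{m_t-1}-2\sqrt{\log n}=(1-o(1))\sqrt{m_t}\quad\text{for all }t\le n.
\]
The numbers $m_t$ differ by a factor of at most $1+1/\epsilon$. Chebyshev's inequality therefore gives $\sum\xi_t^2/m_t\le(1+o(1))\sum1/m_t$ with probability $1-o(1)$. Moreover, $\sum1/m_t\le\ell:=\log(1+n/\rho^2)$. By~\eqref{eq:prod} and concavity, with probability $1-o(1)$,
\[
\frac{\|b_n\|^2}{1+\|b_n\|^2}\le1-e^{-(1+\epsilon)\ell}\le(1+\epsilon)(1-e^{-\ell})=\alpha^2 .
\]
So the normalization of $(1,b_n)$ lies in $A\cap\ker X_n$. In both cases the set is an error cap by Lemma~\ref{le:norm}.
\end{proof}

\section{Passive Designs}

Write $X_n=M+G$ with $M$ deterministic, and define $W$ by $N_0(W,\rho)=n$. For $\tau\ge0$, in this section put $S=\sqrt{\tau^2+\rho^2}$ and $v=\tau+S$. Then $\tau/2+n/v=v/4+(n-\rho^2/4)/v$. Minimizing over $v\ge\rho$ shows that
\begin{equation}\label{eq:W}
W=\min_{\tau\ge0}\Big\{\frac\tau2+\frac n{\tau+\sqrt{\tau^2+\rho^2}}\Big\}.
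\end{equation}
If $2n\le\rho^2$, the minimizer is $\tau=0$. Otherwise it satisfies $Sv=2n$. In both cases $n/v^2\le1/2$ at the minimizer.

\begin{proof}[Proof of Theorem~\ref{th:pker}]
By~\eqref{eq:scale}, $w\le(1-\epsilon/2)W$. We may assume that $\epsilon^2W$ exceeds a large constant, since otherwise the claim is trivial. Embed $A$ in a higher dimension if necessary. By a singular value decomposition and rotation invariance, we may then assume $Mu=(m_iu_i)_{i\le n}$ with $\sum m_i^2\le n\rho^2$. By (F3) and the symmetry of $h$,
\[
\Prob(\kappa_n(A)=0)\le2\,\Prob(F\le0),\qquad F=\min_{u\in A}\{\|g+Mu\|-\ip hu\}.
\]
For every $r\ge0$, some integer $\tau\ge1$ has $|r-\tau|\le1$, and then $r\ge\tau/2+r^2/(2\tau)-1/2$. Hence $F\ge\inf_{\tau=1,2,\dots}F_\tau-1/2$, where
\[
F_\tau=\frac\tau2+\min_{u\in A}\Big\{\frac{\|g+Mu\|^2}{2\tau}-\ip hu\Big\}.
\]

Fix such a $\tau$. Put $S_i=\sqrt{\tau^2+m_i^2}$ and $a_i=1/(\tau+S_i)$. Define $z_i=(\tau h_i-m_ig_i)/S_i$ for $i\le n$, and $z_i=h_i$ for $i>n$. The vector $z$ is standard Gaussian. For $i\le n$,
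\[
\frac{(g_i+m_iu_i)^2}{2\tau}-h_iu_i
=-z_iu_i+\frac{g_i^2}{2\tau}+\frac{S_i-\tau}{2\tau}\big[(S_i+\tau)u_i^2-2z_iu_i\big].
\]
The bracket is at least $-a_iz_i^2$. So the expression is at least $-z_iu_i+Q_i$, where
\[
Q_i=\frac{g_i^2-(S_i-\tau)a_iz_i^2}{2\tau}
=a_iz_i^2+\frac{\tau(g_i^2-h_i^2)+2m_ig_ih_i}{2S_i^2}.
\]
Thus $F_\tau\ge\tau/2+\sum Q_i-H_A(z)$. The $Q_i$ are independent, with $\E Q_i=a_i$ and $|Q_i|\le2a_i(g_i^2+h_i^2)$.

The function $q\mapsto1/(\tau+\sqrt{\tau^2+q})$ is convex and decreasing. Jensen's inequality and~\eqref{eq:W} give
\[
D_\tau:=\tau/2+\textstyle\sum_i a_i\ge\max\{W,\tau/2\}.
\]
Also $\max a_i\le1/\tau$ and $\sum a_i^2\le D_\tau/\tau$. By (F1) and (F4), outside an event of probability $3e^{-c_0\epsilon^2W\tau}$,
\[
H_A(z)\le w+\epsilon D_\tau/8,\qquad\sum Q_i\ge\sum a_i-\epsilon D_\tau/8.
\]
These imply $F_\tau\ge(1-\epsilon/4)W-w\ge\epsilon W/4>1/2$. A union bound over $\tau$ finishes the proof.
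\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pas}(b)]
Take $n=\lfloor(1-\epsilon)N_0(w,\rho)\rfloor$. By~\eqref{eq:scale}, $W\to\infty$ and $W\le\sqrt{1-\epsilon}\,w$. Let $\tau$ minimize~\eqref{eq:W}, and set
\[
\alpha=\sqrt n/v,\qquad B=\tau/2+\sqrt W,\qquad k=\lceil nB^2\rceil .
\]
We have $\alpha^2\le1/2$, $\tau\le v/2$ and $W\le v$. Hence $B\le v/2$ once $W\ge16$. In $\R\times\R^n\times\R^k$, consider the convex set
\[
K=\big\{(\sqrt{1-\alpha^2},a,b):\ \|a\|\le\alpha,\ \|b\|\le B/\sqrt k\big\}.
\]
Let $A=\{u/\|u\|:u\in K\}$, which is an error cap by Lemma~\ref{le:norm}. Take the centers $\mu_t=(0,\rho e_t,0)$, so that $Mu=\rho a$.

\emph{The width.} Write $h=(h_0,h_1,h_2)$. By (F1), $\|h_1\|-\sqrt n$ and $\|h_2\|-\sqrt k$ are $O(1)$ in $L_1$. Therefore
\[
w(A)\le C+\max_{0\le r\le\alpha}\frac{r\sqrt n+B}{\sqrt{1-\alpha^2+r^2}}.
\]
The derivative of this ratio has the sign of $\sqrt n(1-\alpha^2)-Br$, which is nonnegative on $[0,\alpha]$. So $w(A)\le C+n/v+B=C+W+\sqrt W\le w$ for large $w$.

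\emph{The kernel.} By separation, $0\in X_nK$ whenever $\min_{\|y\|=1}\max_{u\in K}\ip y{X_nu}>0$. Apply (F3) to the transposed matrix, and use $\min\max\ge\max\min$. It then suffices to find, with probability $1-o(1)$, a point $u\in K$ with
\begin{equation}\label{eq:aux}
\ip hu-\big\|\,\|u\|g+\rho a\big\|>0 .
\end{equation}
Let $z=(\tau h_1-\rho g)/S$, and choose $a=\alpha z/\|z\|$ and $b=Bh_2/(\sqrt k\|h_2\|)$. Below, $O_1$ denotes a random term whose expected absolute value is bounded by an absolute constant.

We can write $h_1=(\tau z+\rho z')/S$, with $z'$ standard Gaussian and independent of $z$. Since either $\tau=0$ or $Sv=2n$,
\[
\ip hu=\frac{\tau n}{Sv}+B+O_1=\frac\tau2+B+O_1 .
\]
Next, $1\le\|u\|\le1+1/n$ and $\rho\|a-z/v\|\le\big|\sqrt n-\|z\|\big|$. Moreover,
\[
g+\rho z/v=(\tau/S)(g+\rho h_1/v).
\]
This vector has independent centered normal coordinates of variance $2\tau^2/(Sv)=\tau^2/n\le1$. The norm in~\eqref{eq:aux} is therefore $\tau+O_1$. The left side of~\eqref{eq:aux} equals $\sqrt W+O_1$, which is positive with probability $1-o(1)$.
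\end{proof}

\section{From the Kernel to the RE Condition}

\begin{proof}[Proof of Lemma~\ref{le:slack}]
Let $Y=[\,bI_n+G_1,\ G_2\,]$, where $G_1$ and $G_2$ are standard Gaussian matrices of sizes $n\times n$ and $n\times9n$, independent of each other and of $X_n$. Then $\widetilde X_n=[X_n,Y]$ satisfies Assumption~\ref{as:1} with bound $\rho+b$. Let $\widetilde A$ consist of the normalizations of the vectors $(u,z)$ with $u\in A$ and $\|z\|\le a/\sqrt{10n}$. These vectors have length at least one, so
\[
w(\widetilde A)\le\E(H_A(h))_++a\le w(A)+1+a.
\]
By (F2), with probability at least $1-2e^{-n/2}\ge1/2$,
\[
s_n(Y)\ge\max\{\sqrt n,\ b-3\sqrt n\}\ge b/4 .
\]
Suppose this holds and some $u\in A$ has $\|X_nu\|\le ab/(4\sqrt{10n})$. The minimum norm solution of $Yz=-X_nu$ then has $\|z\|\le a/\sqrt{10n}$, so $\ker\widetilde X_n$ meets $\widetilde A$. Independence of $Y$ and $X_n$ gives the claim.
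\end{proof}

\section{Uniform Sampling}

\begin{proof}[Proof of Theorem~\ref{th:unif}(a)]
Put $\tau=\sigma/28$. Let $q(y)$ be the maximum over $u\in A$ of the density of $N(u,\tau^2I)$ at $y$. By (F1),
\[
\int q(y)\,dy=\E\exp\Big(\frac{H_A(h)}\tau-\frac1{2\tau^2}\Big)\le e^{w(A)/\tau}.
\]
For $\|y\|\ge1$, the conditional law of $\ip{x_t}y$ is log-concave with variance at least $\sigma^2$. By (F5), the conditional expectation of $e^{-\ip{x_t}y^2/(12\tau^2)}$ is at most $\sqrt{12\pi}\,\tau/\sigma$. Hence
\[
Z=\int_{\|y\|\ge1}e^{-\|X_ny\|^2/(12\tau^2)}q(y)\,dy
\quad\text{satisfies}\quad
\E Z\le e^{w(A)/\tau}\big(\sqrt{12\pi}/28\big)^n .
\]

Now fix $X_n$ and suppose $\|X_nu\|^2\le n\tau^2$ for some $u\in A$. Since $\E_h\|X_nh\|^2\le n$, Markov's inequality and symmetry show that the event $\{\|X_nh\|^2\le2n,\ \ip hu\ge0\}$ has probability at least $1/4$. On it, $y=u+\tau h$ satisfies $\|y\|\ge1$ and $\|X_ny\|^2\le6n\tau^2$. Thus $Z\ge e^{-n/2}/4$. Markov's inequality for $Z$ and the bound $\sqrt{12\pi e}/28<1/e$ finish the proof.
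\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unif}(b)]
Let $k=\dim V$. The restriction of $X_n$ to $V$ has the law of $DG$. Here $G$ is a standard Gaussian $n\times k$ matrix with rows $g_t$, and $D$ is diagonal with entries $r_t/\|g_t\|$, where $r_t$ is distributed as $\|P_Vx_t\|$. We have $\Prob(r_t<1/2)=2^{-k/2}$. By (F1) and (F2), with probability $1-O(1/n)$, all diagonal entries of $D$ are at least $1/(4\sqrt k)$ and $s_n(G)\ge\sqrt k/4$. Then $s_n(DG)\ge1/16$.

The variable $\ip{x_t}{\theta^*}$ is a coordinate of a uniform point in a ball of radius $2^{-1/2}$ and dimension at least $p/2$. Its second and fourth moments are at most $1/p$ and $3/p^2$. So $\|X_n\theta^*\|^2\le2n/p$ with probability at least $1-3/n$.

On these events, some $v\in V$ satisfies $X_nv=X_n\theta^*$ and $\|v\|\le23\sqrt{n/p}$. Then $R(v)\le R(\theta^*)$, so $v-\theta^*$ is a nonzero element of $E_r\cap\ker X_n$.
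\end{proof}

\end{document}
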